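# A Short Proof of the Semi-Graphoid Properties for Conditional Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-graphoid properties for algebraic conditional plausibility measures are derived from two short lemmas about events. Distributivity is used once, on a sum of two terms, and cancellation is used once. Halpern's theorem asserting these properties needs a correction: as printed, its weak union clause is false. Weak union is proved here for standard spaces, which include all those to which Halpern applies the theorem. The other three properties are proved for all algebraic spaces.

## 1 INTRODUCTION

Independencies can be read off a Bayesian network because conditional independence obeys four rules, the *semi-graphoid properties* [Pearl 1988]: symmetry, decomposition, weak union, and contraction. The main result of [Halpern 2000], Theorem 4.5 there, asserts these rules for every *algebraic* conditional plausibility space, that is, one with suitable substitutes for addition and multiplication. How little argument does this result need?

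It cannot be proved exactly as printed. The axioms permit conditioning on events of plausibility $\bot$, and weak union can then fail. Cozman and Seidenfeld [2007] found this failure for full conditional probability measures; Example 4.5 below is a two-valued instance satisfying all of Halpern's axioms. I therefore prove weak union for what Halpern calls *standard* spaces, where such conditioning is excluded. I prove the other three properties with no added hypothesis.

The conference paper omits the proof, which appears in the journal version [Halpern 2001]. As I recall that proof, it develops a law of total plausibility for partitions and then checks decomposition, weak union, and contraction separately, each in both directions of independence. The journal version also assumes more. It strengthens distributivity from two summands to arbitrarily many, because a partial sum can fall outside the domain on which distributivity is postulated (see its Definition 3.1 and footnote 3).

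The argument here has no long sums. It merges two events at a time *and conditions on their union*. The two weights then add up to $\top$, which always lies in the required domain. So no law of total plausibility for general partitions is needed, and the original two-term axiom suffices. Weak union and contraction come from a single equation, by removing or inserting a common factor.

The closest other work is that of Wilson [1994, Proposition 5], who obtains a semi-graphoid from symmetrized independence. He assumes marginalization, conditioning, and combination operators, together with a weak form of *conditional coherence*, a restriction of the sandwich principle of Pearl [1990]. One half of Lemma 4.3 below derives a two-event form of conditional coherence from the axioms. The other, easy half is essentially Proposition 4.1(c) of [Friedman and Halpern 1995]. Viewing weak union as a converse of contraction is also familiar from the graphoid literature. None of these results is assumed in the proof.

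Sections 2 and 3 recall the definitions. Section 4 contains the proof and the counterexample, Section 5 gives the consequences for Bayesian networks, and Section 6 concludes.

## 2 CONDITIONAL PLAUSIBILITY

The definitions and axiom names are those of [Halpern 2000]. I write $UV$ for $U\cap V$.

A *conditional plausibility space* (*cps*) $(W,\mathcal F,\mathcal F',\mathrm{Pl})$ has an algebra $\mathcal F$ of subsets of $W$, called events, and a nonempty family $\mathcal F'\subseteq\mathcal F$ of events on which conditioning is allowed. Any event containing a member of $\mathcal F'$ is itself in $\mathcal F'$; I use this without comment. The function $\mathrm{Pl}$ maps $\mathcal F\times\mathcal F'$ to a partially ordered set $D$ with least element $\bot$ and greatest element $\top$, subject to:

**CPl1.** $\mathrm{Pl}(\emptyset|V)=\bot$.

**CPl2.** $\mathrm{Pl}(W|V)=\top$.

**CPl3.** $\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V)$ whenever $U\subseteq U'$.

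**CPl4.** $\mathrm{Pl}(U|V)=\mathrm{Pl}(UV|V)$.

The cps is *acceptable* if it also satisfies:

**Acc4.** $UV\in\mathcal F'$ whenever $V\in\mathcal F'$ and $\mathrm{Pl}(U|V)\ne\bot$.

It is *standard* if $\mathcal F'=\{U\in\mathcal F:\mathrm{Pl}(U|W)\neq\bot\}$.

I assume that $\bot\ne\top$. Otherwise $D$ has one element and every independence statement below is trivially true.

## 3 ALGEBRAIC CONDITIONAL PLAUSIBILITY MEASURES

An acceptable cps is *algebraic* if $D$ carries binary operations $\oplus$ and $\otimes$ satisfying four axioms. The first two tie the operations to $\mathrm{Pl}$.

**Alg1.** $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\mathrm{Pl}(U'|V)$ whenever $UU'=\emptyset$ and $V\in\mathcal F'$.

**Alg2.** $\mathrm{Pl}(UV|V')=\mathrm{Pl}(U|VV')\otimes\mathrm{Pl}(V|V')$ whenever $VV'\in\mathcal F'$.

Let $Dom(\oplus)$ be the set of pairs of values that are added in some instance of Alg1, and let $Dom(\otimes)$ be the set of pairs that are multiplied in some instance of Alg2. The remaining axioms concern only such pairs.

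**Alg3.** $a\otimes(b\oplus b')=(a\otimes b)\oplus(a\otimes b')$, provided that $(a,b)$, $(a,b')$, $(a,b\oplus b')$ lie in $Dom(\otimes)$ and $(b,b')$, $(a\otimes b,a\otimes b')$ lie in $Dom(\oplus)$.

**Alg4.** $a\otimes c\le b\otimes c$ implies $a\le b$, provided that $c\ne\bot$ and $(a,c)$, $(b,c)$ lie in $Dom(\otimes)$.

By antisymmetry, Alg4 also holds with $=$ in place of $\le$. Neither operation is assumed to be commutative or associative.

## 4 INDEPENDENCE

**Definition 4.1:** Events $A$ and $B$ are *independent given* an event $C$, written $I(A,B|C)$, if both of the following clauses hold:

1. if $BC\in\mathcal F'$, then $\mathrm{Pl}(A|BC)=\mathrm{Pl}(A|C)$;
2. if $AC\in\mathcal F'$, then $\mathrm{Pl}(B|AC)=\mathrm{Pl}(B|C)$. ∎

As in [Halpern 2000], random variables are measurable and have finite range. For finite sets $\mathbf X,\mathbf Y,\mathbf Z$ of random variables, $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ means that $I(\mathbf X=\mathbf x,\mathbf Y=\mathbf y\,|\,\mathbf Z=\mathbf z)$ holds for all values $\mathbf x,\mathbf y,\mathbf z$. The assignment to an empty set of variables is the event $W$. For pairwise disjoint $\mathbf X,\mathbf Y,\mathbf Y',\mathbf Z$, the semi-graphoid properties are:

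**CIRV1** (symmetry). $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ implies $I^{rv}(\mathbf Y,\mathbf X|\mathbf Z)$.

**CIRV2** (decomposition). $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$.

**CIRV3** (weak union). $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$ implies $I^{rv}(\mathbf X,\mathbf Y|\mathbf Y'\cup\mathbf Z)$.

**CIRV4** (contraction). $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ and $I^{rv}(\mathbf X,\mathbf Y'|\mathbf Y\cup\mathbf Z)$ together imply $I^{rv}(\mathbf X,\mathbf Y\cup\mathbf Y'|\mathbf Z)$.

**Theorem 4.2:** *Every algebraic cps satisfies CIRV1, CIRV2, and CIRV4. Every standard algebraic cps also satisfies CIRV3.*

The proof rests on one lemma about unions and one about intersections. Both hold in any algebraic cps.

**Lemma 4.3:** *If $B_1$ and $B_2$ are disjoint, then $I(A,B_1|C)$ and $I(A,B_2|C)$ together imply $I(A,B_1\cup B_2|C)$.*

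**Proof:** Clause 2 follows by adding the two given instances of clause 2, using Alg1.

For clause 1, put $E_i=B_iC$ and suppose that $E=E_1\cup E_2$ is in $\mathcal F'$. Let $a=\mathrm{Pl}(A|C)$ and $b_i=\mathrm{Pl}(E_i|E)$. We must show that $\mathrm{Pl}(A|E)=a$. By Alg1, CPl2, and CPl4,

$$\top=b_1\oplus b_2,\qquad \mathrm{Pl}(A|E)=\mathrm{Pl}(AE_1|E)\oplus\mathrm{Pl}(AE_2|E).\tag{1}$$

By hypothesis, $\mathrm{Pl}(A|E_i)=a$ if $E_i\in\mathcal F'$. So Alg2 gives

$$a=\mathrm{Pl}(AW|C)=a\otimes\top,\qquad \mathrm{Pl}(AE_i|E)=a\otimes b_i\ \text{ if }E_i\in\mathcal F'.\tag{2}$$

If both $E_i$ are in $\mathcal F'$, then

$$\mathrm{Pl}(A|E)=(a\otimes b_1)\oplus(a\otimes b_2)=a\otimes(b_1\oplus b_2)=a\otimes\top=a.$$

Alg3 applies here because its five pairs are exactly those added in (1) and multiplied in (2).

Otherwise, label the events so that $E_2\notin\mathcal F'$. By Acc4 and CPl3, the second term of each sum in (1) is $\bot=\mathrm{Pl}(\emptyset|E)$, so by Alg1 it can be dropped. Thus $b_1=\top$, whence $E_1\in\mathcal F'$ by Acc4, and again $\mathrm{Pl}(A|E)=a\otimes\top=a$. ∎

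**Lemma 4.4:** *Suppose that $I(A,B|C)$. Then $I(A,B'|BC)$ implies $I(A,BB'|C)$. In a standard cps, the converse holds as well.*

**Proof:** The first clauses of the two statements are equivalent. Both apply only when $BB'C\in\mathcal F'$, and they equate $\mathrm{Pl}(A|BB'C)$ with $\mathrm{Pl}(A|BC)$ and $\mathrm{Pl}(A|C)$ respectively, which are equal by hypothesis. The second clauses are

$$ABC\in\mathcal F'\ \Rightarrow\ \mathrm{Pl}(B'|ABC)=\mathrm{Pl}(B'|BC),\tag{3}$$

$$AC\in\mathcal F'\ \Rightarrow\ \mathrm{Pl}(BB'|AC)=\mathrm{Pl}(BB'|C).\tag{4}$$

If $ABC\notin\mathcal F'$, then both are true. Indeed, (3) is vacuous, and if $AC\in\mathcal F'$, then $\mathrm{Pl}(B|C)=\mathrm{Pl}(B|AC)=\bot$ by the hypothesis and Acc4, so both values in (4) are $\bot$ by CPl3.

If $ABC\in\mathcal F'$, let $b=\mathrm{Pl}(B|AC)=\mathrm{Pl}(B|C)$. Applying Alg2 to each side turns the equation in (4) into

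$$\mathrm{Pl}(B'|ABC)\otimes b=\mathrm{Pl}(B'|BC)\otimes b.$$

So (3) implies (4), and by Alg4, (4) implies (3) if $b\ne\bot$. In a standard cps we do have $b\neq\bot$. For otherwise Alg2 would give $\mathrm{Pl}(BC|W)=\mathrm{Pl}(\emptyset|C)\otimes\mathrm{Pl}(C|W)=\mathrm{Pl}(\emptyset|W)=\bot$, although $BC\in\mathcal F'$. ∎

**Proof of Theorem 4.2:** CIRV1 is built into Definition 4.1. For the rest, let $A$, $B$, $B'$, and $C$ range over the events $\mathbf X=\mathbf x$, $\mathbf Y=\mathbf y$, $\mathbf Y'=\mathbf y'$, and $\mathbf Z=\mathbf z$.

Each $B$ is the disjoint union of finitely many events $BB'$, so repeated use of Lemma 4.3 gives CIRV2. The first part of Lemma 4.4 is CIRV4. Finally, the premise of CIRV3 gives $I(A,BB'|C)$ and, by CIRV2, $I(A,B|C)$. In a standard cps, Lemma 4.4 then gives $I(A,B'|BC)$. This is CIRV3 with the names $\mathbf Y$ and $\mathbf Y'$ exchanged. ∎

Standardness was used only to ensure that the cancelled factor is not $\bot$. The following example, in the spirit of [Cozman and Seidenfeld 2007], shows that this hypothesis cannot simply be deleted.

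**Example 4.5:** Let $W=\{0,1\}^3$, with coordinates $X,Y,Y'$, and list the worlds in the order

$$000,\quad 100,\quad 001,\quad 011,\quad 111,\quad 010,\quad 101,\quad 110.$$

Let $\mathcal F=2^W$, let $\mathcal F'$ consist of the nonempty sets, and let $D=\{0,1\}$. Put $\mathrm{Pl}(U|V)=1$ exactly when the first world of $V$ lies in $U$. Take $\oplus=\max$ and $\otimes=\min$.

CPl1–4, Acc4, and Alg1 are immediate. Alg3 and Alg4 hold without domain restrictions, as does the stronger distributive law of [Halpern 2001]. For Alg2, let $w$ be the first world of $V'$. If $w\notin V$, both sides are $0$. If $w\in V$, then $w$ is also the first world of $VV'$, and each side is $1$ exactly when $w\in U$. So this cps is algebraic.

Whatever values are fixed for $Y$ and $Y'$, the first world with those values has $X=0$. Whatever value is fixed for $X$, the first world with that value has $Y=Y'=0$. Since the first world of $W$ is $000$, it follows that $I^{rv}(\{X\},\{Y,Y'\}|\emptyset)$ holds.

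However, the first world with $Y'=1$ is $001$, while the first with $X=Y'=1$ is $111$. Hence

$$\mathrm{Pl}(Y=1\,|\,Y'=1)=0,\qquad \mathrm{Pl}(Y=1\,|\,X=1\cap Y'=1)=1.$$

Thus $I^{rv}(\{X\},\{Y\}|\{Y'\})$ is false, and CIRV3 fails. ∎

There is a second way to repair the printed theorem, which keeps all algebraic cps's. As in ordinary probability, one tests independence only on conditions whose plausibility is not $\bot$.

**Corollary 4.6:** *If $\mathcal F'$ is replaced in Definition 4.1 by $\mathcal F^+=\{V\in\mathcal F:\mathrm{Pl}(V|W)\ne\bot\}$, then every algebraic cps satisfies CIRV1–4.*

**Proof:** The family $\mathcal F^+$ contains $W$, is closed under supersets by CPl3, and lies in $\mathcal F'$ by Acc4. Restricting $\mathrm{Pl}$ to $\mathcal F\times\mathcal F^+$ therefore gives a standard cps, which inherits Alg1–4. To check Acc4, suppose that $V\in\mathcal F^+$ and $UV\notin\mathcal F^+$. By Alg2,

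$$\mathrm{Pl}(U|V)\otimes\mathrm{Pl}(V|W)=\bot=\mathrm{Pl}(\emptyset|V)\otimes\mathrm{Pl}(V|W),$$

so $\mathrm{Pl}(U|V)=\bot$ by Alg4. Now apply Theorem 4.2 to the restriction. ∎

## 5 BAYESIAN NETWORKS

A dag $G$ on a finite set of random variables is *compatible* with $\mathrm{Pl}$ if, given its parents, each variable is independent of its other nondescendants. Whenever $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G$, in the sense of [Pearl 1988], the statement $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$ is derivable from these independencies by CIRV1–4 [Verma 1986; Geiger, Verma, and Pearl 1990]. Theorem 4.2 therefore gives the intended application.

**Corollary 5.1:** *If $G$ is compatible with a standard algebraic cps and $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ in $G$, then $I^{rv}(\mathbf X,\mathbf Y|\mathbf Z)$.*

This covers the spaces used in [Halpern 2000]. The algebraic cps's built there from probability measures, ranking functions, possibility measures, and sets of probability measures are standard by construction.

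The spaces in the class $\mathcal{PL}$, used for Bayesian networks there, satisfy $\mathrm{Pl}(U|V)=g(\mathrm{Pl}(UV|W),\mathrm{Pl}(V|W))$ for some function $g$. As Halpern observes in his Lemma 2.1, these too are standard. Indeed, Acc4 gives $\mathcal F^+\subseteq\mathcal F'$, and an event $V\in\mathcal F'$ with $\mathrm{Pl}(V|W)=\bot$ would give

$$\top=\mathrm{Pl}(W|V)=g(\bot,\bot)=\mathrm{Pl}(\emptyset|V)=\bot.$$

## 6 CONCLUSION

Decomposition comes from the closure of independence under disjoint unions, and conditioning on the union reduces that closure to two-term distributivity. Contraction multiplies an equation by a common factor, and weak union cancels the same factor. This also explains the correction to the original statement: multiplication is always allowed, but cancellation requires the factor to differ from $\bot$.
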